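\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Irr}{\mathcal{I}}
\newcommand{\Heat}{\mathcal{H}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Which weight functions shorten the burn-in of multiple-try Metropolis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-try Metropolis (MTM) evaluates $N$ random-walk candidates in parallel and selects one using weights $g(\pi(y)/\pi(x))$. Its main purpose is to shorten the burn-in, and the experiments of \citet{GMZ} indicate that its success depends drastically on $g$. We determine when it succeeds, and by how much. Among weight functions with power-law behaviour at $0$ and $\infty$, the gain on well-conditioned high-dimensional targets is unbounded in $N$ if and only if $g$ is, up to constant factors, both locally balanced and bounded below by $\sqrt t$. For these weights we prove that MTM mixes from a cold start in $O(\kappa d\log d/\log N)$ iterations on every smooth, strongly log-concave target with dimension $d$ and condition number $\kappa$. The bound holds for $N$ up to $\exp(d^{1/8})$, is sharp in $\kappa$, $d$ and $N$ simultaneously, and extends to non-convex potentials under isoperimetry. With every other weight in the class, including the canonical one and the locally-balanced Barker weight, the burn-in on a standard Gaussian takes at least of order $d\log d$ iterations, however the step size and the number of candidates in that range are adapted. Local balancing is therefore necessary, but not sufficient.
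\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Multiple-try Metropolis}

Multiple-try Metropolis (MTM), due to \citet{LLW}, samples from a density $\pi\propto e^{-U}$ on $\R^d$ using only evaluations of $U$, many of which can be done in parallel. It is specified by a number of candidates $N$, a step size $\sigma>0$ and a weight function $g:(0,\infty)\to(0,\infty)$. Write $q(x,\cdot)=\Nor(x,\sigma^2\I_d)$ and $w(x,y)=g(\pi(y)/\pi(x))$. One iteration from the state $x$ has four steps.
\begin{enumerate}
\item Draw independent candidates $Y_1,\dots,Y_N$ from $q(x,\cdot)$.
\item Select $y=Y_i$ with probability proportional to $w(x,Y_i)$.
\item Draw independent reference points $Z_1,\dots,Z_{N-1}$ from $q(y,\cdot)$.
\item Move to $y$ with probability
\begin{equation}\label{eq:acc}
1\wedge\left\{\frac{\pi(y)\,w(y,x)}{\pi(x)\,w(x,y)}\cdot\frac{\sum_{i=1}^N w(x,Y_i)}{w(y,x)+\sum_{i=1}^{N-1}w(y,Z_i)}\right\},
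\end{equation}
and otherwise stay at $x$.
\end{enumerate}
The resulting chain $(X_t)$ has a $\pi$-reversible kernel $P$. For $N=1$ it is random-walk Metropolis (RWM). We measure the burn-in from an initial law $\mu_0$ by
\[
\tmix(\mu_0,\varepsilon)=\min\{t:\|\mu_0P^t-\pi\|_{\mathrm{TV}}\le\varepsilon\},\qquad \tmix(\mu_0)=\tmix(\mu_0,1/4).
\]

\subsection{MTM and the burn-in problem}

Once equilibrium is reached, $N$ processors can simply run $N$ independent chains. The reason to devote them to a single chain is to reach equilibrium sooner. With the canonical choice $g(t)=t$, however, MTM can stall in the tails \citep{ML}. \citet{GMZ} traced this to the weight function. They proposed to use the \emph{locally-balanced} weights of \citet{Z}, which satisfy $g(t)=t\,g(1/t)$, as \citet{Chang} did for model selection. In the experiments of \citet{GMZ}, increasing $N$ lengthens the burn-in when $g(t)=t$, gives a gain that soon levels off with the Barker weight $g(t)=t/(1+t)$, and gives a continuing gain with $g(t)=\sqrt t$. Their theory for the convergence phase consists of a negative result for $g(t)=t$ and $N=\infty$. Their positive results assume a stationary start, and they call for an analysis that is non-asymptotic in $N$ and $d$.

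Later work has clarified other aspects. For smooth, strongly log-concave targets, \citet{PZ} bound the spectral gap of every reversible scheme with $N$ random-walk candidates by $C\kappa\log^2(Nd)/d$. \citet{CPW} show, for a Gaussian target, that the gap with $g(t)=t$ vanishes as $N\to\infty$, while the $N=\infty$ scheme with $g(t)=\sqrt t$ can have a gap of order $d^{-1/2}$. For finite $N$ they obtain polynomial convergence bounds. \citet{GHKM} study the limit $N\to\infty$ on general spaces. \citet{Carigi} prove rates that are uniform in $N$ for preconditioned Crank--Nicolson variants, and report shorter burn-in numerically.

These results do not show that the burn-in of random-walk MTM decreases with $N$, even for a Gaussian target. Nor do they separate the Barker weight from the square root. The benchmark to beat is RWM, which needs $O(d\log d)$ iterations from a cold Gaussian start when $\kappa$ is bounded \citep{ALPW}. The objective of this paper is to identify exactly which weight functions beat it, and to find their mixing time.

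\subsection{Organization of the paper}

Section~\ref{sec:weights} divides weight functions into fast and slow ones and states the classification, Theorem~\ref{thm:main}. Section~\ref{sec:fast} treats fast weights. Theorem~\ref{thm:upper} bounds their mixing time on general targets from far-away starting points, and Theorem~\ref{thm:opt} shows that no weight function or step size does better. Section~\ref{sec:slow} treats slow weights. Theorem~\ref{thm:adaptive} rules out any gain in order on a Gaussian target, even with adaptive tuning, and Theorem~\ref{thm:every} gives a linear lower bound on every well-conditioned target. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendix~\ref{sec:proofs}.

Throughout, $c,C,N_0,d_0$ denote positive constants depending only on $g$, unless stated otherwise. We write $A\asymp B$ for $cB\le A\le CB$.

\section{Fast and slow weight functions}\label{sec:weights}

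Section~\ref{sec:motiv} defines the two classes and explains informally why they differ. Section~\ref{sec:class} contains the formal statement.

\subsection{Definition and motivation}\label{sec:motiv}

Let $\psi(u)=\log g(e^u)$. We call $g$ \emph{admissible} if $\psi$ is Lipschitz and there are $\beta_-,\beta_+\ge0$ such that
\[
g(t)\asymp t^{\beta_-}\quad(t\le1),\qquad g(t)\asymp t^{\beta_+}\quad(t\ge1).
\]
An admissible $g$ is \emph{fast} if $\beta_-+\beta_+=1$ and $\beta_+\ge1/2$, and \emph{slow} otherwise. Equivalently, it is fast when
\[
g(t)\asymp t\,g(1/t)\qquad\text{and}\qquad g(t)\ge c\sqrt t,
\]
that is, when $g(t)\asymp t^\beta+t^{1-\beta}$ for some $\beta\in[1/2,1]$. The usual choices are classified as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
$g(t)$ & $(\beta_-,\beta_+)$ & locally balanced & class\\
\midrule
$t$ & $(1,1)$ & no & slow\\
$t^\beta$, $\beta\ne1/2$ & $(\beta,\beta)$ & no & slow\\
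$t/(1+t)$ or $1\wedge t$ & $(1,0)$ & yes & slow\\
$\sqrt t$ & $(1/2,1/2)$ & yes & fast\\
$1+t$ or $1\vee t$ & $(0,1)$ & yes & fast\\
\bottomrule
\end{tabular}
\end{center}

The analysis uses three quantities. With $\xi\sim\Nor(0,\I_d)$, put
\begin{equation}\label{eq:sa}
\Delta(x,y)=U(x)-U(y),\qquad s(x)=\sigma|\nabla U(x)|,\qquad a(x)=\E\, U(x+\sigma\xi)-U(x).
\end{equation}
Here is the heuristic picture. In high dimensions, the gain in log-density $\Delta(x,Y_i)$ of a candidate is nearly $\Nor(-a,s^2)$, and $s^2\approx2a$ in the bulk of $\pi$. To beat RWM one needs large steps, and hence large $s$. The weight $t^\gamma$ tilts the law of the gain to $\Nor(\gamma s^2-a,s^2)$, and about $e^{\gamma^2s^2/2}$ candidates suffice to realise this tilt. This suggests that $s^2$ can be of order $\log N$.

Two things can go wrong. If $\beta_-+\beta_+\ne1$, the acceptance step suppresses large changes of $U$. If $\beta_+<1/2<\beta_-$, as for the Barker weight, the selection step favours candidates with $\Delta=O(1)$. The chain can then make long moves with a high acceptance rate, but only along a level set of $U$. In both cases $U$ relaxes no faster than under RWM. The fast weights are those that avoid both problems.

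\subsection{The classification}\label{sec:class}

Let $\mathcal F_{d,\kappa}$ be the set of $U\in C^2(\R^d)$ with $\kappa^{-1}\I_d\preceq\nabla^2U\preceq\I_d$. Define the worst-case burn-in of optimally tuned MTM by
\[
\mathcal T_g(d,\kappa,N)=\sup_{U\in\mathcal F_{d,\kappa}}\ \inf_{\sigma>0}\ \sup_{x_0:\,U(x_0)-\min U\le d}\tmix\big(\Nor(x_0,\tfrac12\I_d)\big).
\]
These starts are cold: their densities with respect to $\pi$ can be exponentially large in $d$.

\begin{Theorem}\label{thm:main}
Let $g$ be admissible, $N_0\le N\le\exp(d^{1/8})$ and $1\le\kappa\le\exp(d^{1/8})$.
\begin{enumerate}
\item If $g$ is fast, then $\displaystyle \mathcal T_g(d,\kappa,N)\asymp\frac{\kappa d\log d}{\log N}$.
\item If $g$ is slow, then $\mathcal T_g(d,\kappa,N)\ge c\,d\log d$.
\end{enumerate}
\end{Theorem}

For bounded $\kappa$, fast weights thus improve on RWM by a factor of order $\log N$, and slow weights by at most a constant. Among admissible weights with concave $\psi$, which include the first four rows of the table, only the multiples of $\sqrt t$ are fast. This justifies the recommendation of the square root that \citet{GMZ} made on empirical grounds.

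\section{The convergence phase with fast weights}\label{sec:fast}

We state the upper bound in Section~\ref{sec:upper}, describe the inequality behind it in Section~\ref{sec:expand}, and show in Section~\ref{sec:opt} that it is sharp.

\subsection{A mixing-time bound for general targets}\label{sec:upper}

Convexity is not needed. Let $\Phi$ be the standard normal distribution function, and let $A^r$ be the open $r$-neighbourhood of a set $A$.

\begin{Assumption}\label{ass}
$U\in C^2(\R^d)$ and $-L\I_d\preceq\nabla^2U\preceq L\I_d$. For some $m\in(0,L]$, the log-Sobolev and Gaussian isoperimetric inequalities
\[
\mathrm{Ent}_\pi(f^2)\le\frac2m\int|\nabla f|^2\dd\pi,\qquad \pi(A^r)\ge\Phi\big(\Phi^{-1}(\pi(A))+r\sqrt m\big)
\]
hold for all smooth $f$, Borel $A$ and $r>0$. We put $\kappa=L/m$.
\end{Assumption}

Both inequalities hold when $\nabla^2U\succeq m\I_d$ \citep{BL,BGL}. They also hold whenever $\pi$ is the image of a standard Gaussian under an $m^{-1/2}$-Lipschitz map.

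\begin{Theorem}\label{thm:upper}
Let $g$ be fast, let Assumption~\ref{ass} hold, and take $N\ge N_0$ and
\[
\sigma^2=\frac{\log N}{200\,Ld}.
\]
Let $\mu_0=\Nor(x_0,vL^{-1}\I_d)$ with $d^{-1/2}\le v\le1/2$. Put $U_0=U(x_0)-\inf U$ and let $\varepsilon\in(0,1)$. If $N$, $\kappa$, $U_0$ and $1/\varepsilon$ are at most $\exp(d^{1/8})$, then
\[
\tmix(\mu_0,\varepsilon)\le\frac{C}{\log N}\left\{\kappa d\,\log\frac{d+U_0}{\varepsilon}+\sqrt{\kappa d\,U_0}\right\}.
\]
\end{Theorem}

The theorem concerns the algorithm of Section~\ref{sec:intro} as it stands, with finite $N$ and no added laziness. It assumes no product structure and no third derivatives. The second term is the time needed to come in from the tails, and it enjoys the same factor $1/\log N$ as the first.

For $U_0=O(d)$ and fixed $\varepsilon$, the bound is $O(\kappa d)$ when $N$ is a power of $d$. At the upper end of the range of $N$ it is $O(\kappa d^{7/8}\log d)$.

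\subsection{Expansion of small sets}\label{sec:expand}

A spectral gap of order $\log N/(\kappa d)$ would give a bound quadratic in $d$ from a cold start. Conductance profiles do better, but they reduce the logarithm of the initial density by at most a constant per iteration, so they cannot give a bound below $d$. We need an inequality under which a small set can grow by a power of $N$ in one iteration.

There is also an obstacle caused by the roughness of $\nabla^2U$, of the kind used by \citet{LST} in their lower bounds for the Metropolis-adjusted Langevin algorithm. The value of $a$ at $x$ can differ from its values at the candidates, which unbalances the two sums in \eqref{eq:acc}. Define
\[
\rho(x)=\E\,a(x+\sigma\xi)-a(x),\qquad \Irr=\{x:|\rho(x)|>1\},
\]
and call the points outside $\Irr$ \emph{regular}. Lemma~\ref{lem:irr} shows that the noise in the chain's own recent moves keeps it out of $\Irr$.

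Write $Q(A,B)=\int_AP(x,B)\,\pi(\mathrm dx)$, $\ell^2=L\sigma^2d$ and $\vartheta=m\sigma^2=\ell^2/(\kappa d)$.

\begin{Proposition}\label{prop:expand}
In the setting of Theorem~\ref{thm:upper} there is $\eta>0$, depending only on $g$, with the following property. Let $\pi(A)=e^{-K}\le1/2$ and $\pi(A\cap\Irr)\le e^{-d^{1/4}}\pi(A)$. Then, for every Borel set $B$:
\begin{enumerate}
\item[(a)] $Q(A,B^c)+Q(A^c,B)\ge c\min\{1,\sqrt{\vartheta K}\}\,\pi(A)$;
\item[(b)] if $Q(A,B^c)\le\eta\,\pi(A)$, then $\displaystyle\log\frac{\pi(B)}{\pi(A)}\ge c\min\{\vartheta K,\ell\sqrt{\vartheta K}\}-C$.
\end{enumerate}
\end{Proposition}

Part (a) bounds a modified conductance in the sense of \citet{Mon}. Its proof adapts the overlap and isoperimetry argument of \citet{LS} and \citet{ALPW}. Part (b) uses the classical link between hypercontractivity and the spreading of sets \citep{AG}.

The difficulty is that MTM need not resemble a Langevin step. Where the gradient is large, a few extreme candidates dominate the weights, and we use reversibility instead. Where it is moderate and $\beta_+>1/2$, the drift is too strong if $s^2>2a$ and too weak if $s^2<2a$. In both cases the discrepancy is a map that expands $\pi$-measure, so it does no harm.

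Theorem~\ref{thm:upper} follows from Proposition~\ref{prop:expand} by the evolving-set method of \citet{MP}, in the dual form of \citet{DF}.

\subsection{Optimality}\label{sec:opt}

\begin{Theorem}\label{thm:opt}
There are universal constants $c,d_0$ with the following property. For $d\ge d_0$ and $1\le\kappa\le\exp(d^{1/8})$ there is a quadratic $U\in\mathcal F_{d,\kappa}$ such that, for every measurable $g>0$, every $\sigma>0$ and $2\le N\le\exp(d^{1/8})$, some $x_0$ with $U(x_0)-\min U\le d$ satisfies
\[
\tmix\big(\Nor(x_0,\tfrac12\I_d)\big)\ge c\,\frac{\kappa d\log d}{\log N}.
\]
\end{Theorem}

The second term in Theorem~\ref{thm:upper} is also necessary for the stated step size. In a fixed direction, an iteration advances by at most $C\sigma\sqrt{\log N}$ on average, while on a Gaussian target $x_0$ can be at distance $\sqrt{2U_0/m}$ from the mode.

\section{The convergence phase with slow weights}\label{sec:slow}

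Section~\ref{sec:scalar} isolates the obstruction in a one-dimensional statement. Section~\ref{sec:lower} turns it into lower bounds on the burn-in.

\subsection{Increments of the log-density}\label{sec:scalar}

\citet{CPS} observed that Metropolis algorithms are slow because they change $U$ by only $O(1)$ per iteration. With slow weights this limitation persists uniformly in $N$.

Fix $s>0$, $a\in\R$ and $N\ge1$, and let $\varphi$ be the density of $\Nor(-a,s^2)$. Let $S$ and $S'$ be independent copies of $\sum_{i=1}^{N-1}e^{\psi(u_i)}$, where the $u_i$ are independent with density $\varphi$. If the gains of all candidates and reference points had density exactly $\varphi$, accepted gains would have the sub-probability density
\begin{equation}\label{eq:nu}
\nu(u)=N\varphi(u)\,\E\min\left\{\frac{e^{\psi(u)}}{e^{\psi(u)}+S},\ \frac{e^{u+\psi(-u)}}{e^{\psi(-u)}+S'}\right\}.
\end{equation}

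\begin{Proposition}\label{prop:scalar}
Let $\tau=a/s^2$. Then $\nu(-u)=e^{-(1-2\tau)u}\nu(u)$. If $g$ is slow, there are $\delta\in(0,1/4]$ and $C$, depending only on $g$, such that
\[
\int_0^\infty u^2\nu(u)\dd u\le C\qquad\text{whenever }\tau\ge1/2-\delta.
\]
\end{Proposition}

\subsection{Lower bounds on the burn-in}\label{sec:lower}

The first bound follows the squared norm on a Gaussian target, as \citet{CRR} did for RWM. It allows arbitrary adaptation.

\begin{Theorem}\label{thm:adaptive}
Let $g$ be slow, $\pi=\Nor(0,\I_d)$ with $d\ge d_0$, and $|X_0|^2\ge2d$. Before each iteration, let $\sigma>0$ and $1\le N\le\exp(d^{1/8})$ be chosen as arbitrary measurable functions of the past. Then, for all $t$,
\[
\P\Big(\min_{j\le t}|X_j|^2\le d+d^{3/4}\Big)\le\frac{Ct}{d\log d}.
\]
\end{Theorem}

\citet{GMZ} measure convergence by the first time an adaptively tuned chain reaches the 95th percentile of $|X|$ under $\pi$. By Theorem~\ref{thm:adaptive}, this time is at least of order $d\log d$ for both the canonical and the Barker weight, under any tuning rule.

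The obstruction is not specific to Gaussian targets.

\begin{Theorem}\label{thm:every}
Let $g$ be slow and $\kappa\ge1$. There are $c$, $d_0$ and $v\in(0,1/2]$, depending only on $g$ and $\kappa$, with the following property. For $d\ge d_0$, every $U\in\mathcal F_{d,\kappa}$, every $\sigma>0$ and $N\le\exp(d^{1/8})$, some $x_0$ with $U(x_0)-\min U\le2d$ satisfies $\tmix(\Nor(x_0,v\I_d))\ge cd$.
\end{Theorem}

Theorem~\ref{thm:upper} applies to the same initial laws. Hence, along any sequence of strongly log-concave targets with bounded $\kappa$, MTM with $N\le\exp(d^{1/8})$ can be tuned to mix from all these starts in $o(d)$ iterations if and only if its admissible weight function is fast.

\section{Discussion}\label{sec:disc}

The results confirm the thesis of \citet{GMZ} that local balancing is essential during the convergence phase, and they add a second requirement, $g(t)\ge c\sqrt t$. Bounded locally-balanced weights are attractive for their stability, but all admissible ones are slow. Acceptance rates and jump distances need not reveal this, because the defect lies in the single observable $U$.

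The gain from fast weights is logarithmic in $N$, in line with the limitations found by \citet{PZ}. Polynomial gains are available from parallel algorithms that do more than select one candidate \citep{GZ,PZ2}.

Our constants, including $N_0$ and the exponent $1/8$, are not optimised, so the theorems give orders of magnitude and not numerical predictions. Some upper limit on $N$ is needed in the lower bounds, since $g(t)=t$ approaches independent sampling as $N\to\infty$ and then $\sigma\to\infty$. We have not determined the mixing time of slow weights for large $\kappa$, where the lower bounds combine to $c(d+\kappa d/\log N)\log d$. Nor have we shown that tuning by acceptance rate finds a step size as good as that of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and G\'acs(1976)]{AG} Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 925--939.
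\bibitem[Andrieu et~al.(2024)]{ALPW} Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 4022--4071.
\bibitem[Bakry et~al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bakry and Ledoux(1996)]{BL} Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\bibitem[Caprio et~al.(2025)]{CPW} Caprio, R., Power, S. and Wang, A.~Q. (2025). Analysis of Multiple-try Metropolis via Poincar\'e inequalities. arXiv:2504.18409.
\bibitem[Caracciolo et~al.(1994)]{CPS} Caracciolo, S., Pelissetto, A. and Sokal, A.~D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. \emph{Phys. Rev. Lett.} 72, 179--182.
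\bibitem[Carigi et~al.(2026)]{Carigi} Carigi, G., Glatt-Holtz, N.~E., Mondaini, C.~F. and Senn, G. (2026). On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466.
\bibitem[Chang et~al.(2022)]{Chang} Chang, H., Lee, C., Luo, Z.~T., Sang, H. and Zhou, Q. (2022). Rapidly mixing multiple-try Metropolis algorithms for model selection problems. \emph{Adv. Neural Inf. Process. Syst.} 35, 25842--25855.
\bibitem[Christensen et~al.(2005)]{CRR} Christensen, O.~F., Roberts, G.~O. and Rosenthal, J.~S. (2005). Scaling limits for the transient phase of local Metropolis--Hastings algorithms. \emph{J. R. Stat. Soc. B} 67, 253--268.
\bibitem[Diaconis and Fill(1990)]{DF} Diaconis, P. and Fill, J.~A. (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18, 1483--1522.
\bibitem[Gagnon et~al.(2023)]{GMZ} Gagnon, P., Maire, F. and Zanella, G. (2023). Improving multiple-try Metropolis with local balancing. \emph{J. Mach. Learn. Res.} 24, 1--59. arXiv:2211.11613.
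\bibitem[Glatt-Holtz et~al.(2026)]{GHKM} Glatt-Holtz, N.~E., Holbrook, A.~J., Krometis, J.~A. and Mondaini, C.~F. (2026). Mad Props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899.
\bibitem[Grazzi and Zanella(2025)]{GZ} Grazzi, S. and Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. Preprint.
\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.
\bibitem[Lee et~al.(2021)]{LST} Lee, Y.~T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{Adv. Neural Inf. Process. Syst.} 34, 18812--18824.
\bibitem[Liu et~al.(2000)]{LLW} Liu, J.~S., Liang, F. and Wong, W.~H. (2000). The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.} 95, 121--134.
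\bibitem[Lov\'asz and Simonovits(1993)]{LS} Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
\bibitem[Martino and Louzada(2017)]{ML} Martino, L. and Louzada, F. (2017). Issues in the multiple try Metropolis mixing. \emph{Comput. Statist.} 32, 239--252.
\bibitem[Montenegro(2006)]{Mon} Montenegro, R. (2006). Duality and evolving set bounds on mixing times. arXiv:math/0607031.
\bibitem[Morris and Peres(2005)]{MP} Morris, B. and Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. \emph{Probab. Theory Related Fields} 133, 245--266.
\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.
\bibitem[Pozza and Zanella(2024)]{PZ} Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
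\bibitem[Pozza and Zanella(2026)]{PZ2} Pozza, F. and Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
\bibitem[Wilson(2004)]{Wilson} Wilson, D.~B. (2004). Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.} 14, 274--325.
\bibitem[Zanella(2020)]{Z} Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. \emph{J. Amer. Statist. Assoc.} 115, 852--865.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We rescale so that $L=1$ and shift $U$ so that $\inf U=0$. Put $h=\sigma^2$, so that $\ell^2=hd$. The dimension is always taken large enough. In Theorems~\ref{thm:main} and~\ref{thm:upper} this is ensured by $N_0\le N\le\exp(d^{1/8})$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other variables.

By \eqref{eq:acc} and exchangeability, the accepted moves of $P$ have density
\begin{equation}\label{eq:kernel}
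p(x,y)=Nq(x,y)\,\E\min\left\{\frac{w(x,y)}{w(x,y)+S_x},\ \frac{e^{\Delta(x,y)}w(y,x)}{w(y,x)+S_y}\right\}.
\end{equation}
Here $S_x,S_y$ are independent, and $S_z$ is a sum of $N-1$ independent copies of $w(z,z+\sigma\xi)$. In particular,
\begin{equation}\label{eq:dom}
p(x,y)\le Nq(x,y)\,\big(1\wedge e^{\Delta(x,y)}\big).
\end{equation}
This is the domination used by \citet{PZ}.

\subsection{Preliminaries}\label{sec:prelim}

In this subsection $\|\nabla^2U\|_{\mathrm{op}}\le1$, $N\le\exp(d^{1/8})$ and $\ell^2\le\Lambda d^{1/8}$. Constants may depend on $\Lambda$.

Let $\Heat_tf(x)=\E f(x+\sqrt t\,\xi)$, so that $a=\Heat_hU-U$ and $\rho=\Heat_ha-a$. Taylor's formula gives $|a|\le\ell^2/2$. Since $|\Heat_t\nabla U-\nabla U|\le\sqrt{td}$, the function $a$ is $\ell$-Lipschitz and $\rho$ is $2\ell$-Lipschitz. The function $s$ is $\sigma$-Lipschitz.

Let $\bar U=h^{-1}\int_0^h\Heat_tU\dd t$. Then $\|\nabla^2\bar U\|_{\mathrm{op}}\le1$ and $|\nabla\bar U-\nabla U|\le\ell$, and the heat equation gives $\tr\nabla^2\bar U=2a/h$. For $|\lambda|\le1/2$, the map $\Psi_\lambda(y)=y-\lambda\nabla\bar U(y)$ is a $C^1$ diffeomorphism. By Taylor's formula and the bound $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
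\begin{equation}\label{eq:jac}
\log\frac{\pi(\Psi_\lambda(y))\det D\Psi_\lambda(y)}{\pi(y)}\ge\frac\lambda h\big(s(y)^2-2a(y)\big)-|\lambda|\,\ell\,|\nabla U(y)|-\lambda^2\big(|\nabla U(y)|^2+\ell^2+d\big).
\end{equation}

Let $n(x)=\nabla U(x)/|\nabla U(x)|$, taken to be a fixed unit vector where $\nabla U(x)=0$. Define $\zeta$ and $R$ by
\[
\zeta(x,y)=\langle x-y,n(x)\rangle/\sigma,\qquad \Delta(x,y)=s(x)\zeta(x,y)-a(x)-R(x,y).
\]
Under $q(x,\cdot)$, the variable $\zeta$ is standard normal and $R$ has mean zero. We say that $y$ is \emph{typical for $x$} if
\[
|y-x|\le2\sigma\sqrt d,\qquad|\zeta(x,y)|\le d^{1/8},\qquad|R(x,y)|\le d^{-1/4},\qquad|a(y)-\Heat_ha(x)|\le1.
\]
In that case $|s(y)-s(x)|\le\delta_d:=2\ell^2/\sqrt d=O(d^{-3/8})$. If $x$ is also regular, then $|a(y)-a(x)|\le2$.

\begin{Lemma}\label{lem:typ}
For every $x$, a draw from $q(x,\cdot)$ is typical for $x$ with probability at least $1-e^{-cd^{1/4}}$.
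\end{Lemma}

\begin{proof}
The first, second and fourth conditions follow from Gaussian concentration, because $\xi\mapsto a(x+\sigma\xi)$ has Lipschitz constant $\ell\sigma=O(d^{-3/8})$.

For the third, the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier} gives $\E e^{f(\xi)-\E f(\xi)}\le\E e^{2|\nabla f(\xi)|^2}$. The gradient of $\xi\mapsto R(x,x+\sigma\xi)$ has norm at most $h|\xi|$. Hence $\E e^{\lambda R}\le e^{4\lambda^2h^2d}$ for $|\lambda|h\le1/3$. As $h^2d=O(d^{-3/4})$, Chernoff's bound with $\lambda=\pm c\sqrt d$ and $c$ small finishes the proof.
\end{proof}

The failure probability keeps this form after multiplication by any fixed power of $N$. So all candidates and reference points of an iteration are typical, outside an event of probability $e^{-cd^{1/4}}$.

\begin{Lemma}\label{lem:irr}
Let $\mu_0$ be a mixture of laws $\Nor(z,v\I_d)$ with $v\ge d^{-1/2}$. Then $\mu_0P^t(\Irr)\le e^{-c\sqrt d}$ for all $t\le\exp(d^{1/5})$. Also $\pi(\Irr)\le e^{-c\sqrt d}$.
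\end{Lemma}

\begin{proof}
Let $k=\lceil\ell^4\rceil=O(d^{1/4})$. As $a$ is $\ell$-Lipschitz, for every $z$,
\[
|\Heat_{kh}\rho(z)|=|\Heat_{(k+1)h}a(z)-\Heat_{kh}a(z)|\le\ell\sigma\sqrt d\,(\sqrt{k+1}-\sqrt k)\le\frac{\ell^2}{2\sqrt k}\le\frac12.
\]
Gaussian concentration for $\rho$ then gives
\[
\sup_zq^k(z,\Irr)\le2\exp\{-d/(32k\ell^4)\}\le e^{-c\sqrt d}.
\]

Since $kh\le v$, we can write $\mu_0=\mu q^k$ for a probability measure $\mu$. Split the event $\{X_t\in\Irr\}$ according to the times of the last $k$ accepted moves, or of all accepted moves if there are fewer than $k$. There are at most $(t+1)^k$ cases. In each case, bound the kernels of these moves by $Nq$ and the holding probabilities by $1$. The probability of the case is then at most $N^k\mu'q^k(\Irr)$ for some probability measure $\mu'$. The first claim follows because $k\log\{N(t+1)\}=o(\sqrt d)$.

For the second, Jensen's inequality gives $(\pi q^k)(x)=\E\,\pi(x+\sqrt{kh}\,\xi)\ge e^{-k\ell^2/2}\pi(x)$, and $k\ell^2=o(\sqrt d)$.
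\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}}

Here $g$ is fast, $\beta=\beta_+$, $N=e^{200\ell^2}$ and $\Lambda=1$. By increasing $N_0$ we may take $\ell$ as large as we need. The function $\psi_0(u)=\max\{\beta u,(1-\beta)u\}$ is nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{eq:bal}
w(x,y)\asymp e^{\psi_0(\Delta(x,y))}\asymp e^{\Delta(x,y)}w(y,x).
\end{equation}

The next two lemmas describe one iteration at moderate and at large gradients. We use the same constant $c_1>0$ in both. Put
\[
\gamma(x)=\begin{cases}\beta&\text{if }s(x)^2\ge2a(x),\\1-\beta&\text{otherwise,}\end{cases}\qquad G_x=\Nor\big(x-\gamma(x)h\nabla U(x),\,h\I_d\big).
\]

\begin{Lemma}\label{lem:flat}
Let $x$ be regular with $s(x)\le10\ell$, and let $|x'-x|\le\sigma$. If $G_x(E)\ge1/2$, then $P(x',E)\ge c_1$.
\end{Lemma}

\begin{proof}
Write $s,a,\gamma$ for the values at $x$, and put $s'=s(x')$ and $\mathcal Z=\exp(\gamma^2s^2/2-\gamma a)$. Then $\mathcal Z\ge e^{-\ell^2/2}$, and $\gamma(x)$ maximises $\mathcal Z$ over $\gamma\in\{\beta,1-\beta\}$.

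Let $y$ be typical for $x'$, with $|\zeta(x',y)-\gamma s'|\le3$. For $z\in\{x',y\}$, the Lipschitz bounds give $|s(z)^2-s^2|\le1$ and $|a(z)-a|\le4$. So, for $Y\sim q(z,\cdot)$,
\[
\E\big[w(z,Y);\,Y\text{ typical for }z\big]\le C\sum_{\gamma'\in\{\beta,1-\beta\}}e^{\gamma'^2s(z)^2/2-\gamma'a(z)}\le C\mathcal Z.
\]
By Lemma~\ref{lem:typ} and Markov's inequality, $S_{x'}+S_y\le CN\mathcal Z$ with probability at least $1/2$. Moreover $|\Delta(x',y)|\le102\ell^2$, so $w(x',y)+w(y,x')\le CN\mathcal Z$. Now \eqref{eq:kernel} and \eqref{eq:bal} yield
\[
p(x',y)\ge c\,q(x',y)\,e^{\gamma\Delta(x',y)}/\mathcal Z\ge c\,q(x',y)\,e^{\gamma s'\zeta(x',y)-\gamma^2s'^2/2}.
\]
The right side is $c$ times the density of $G'=\Nor(x'-\gamma h\nabla U(x'),h\I_d)$.

The excluded points $y$ have $G'$-measure at most $2\Phi(-3)+e^{s'^2/2}e^{-cd^{1/4}}\le0.01$, by Cauchy--Schwarz and Lemma~\ref{lem:typ}. The means of $G'$ and $G_x$ differ by at most $(1+h)\sigma$, so $\|G'-G_x\|_{\mathrm{TV}}\le0.41$. Hence $P(x',E)\ge0.08\,c$.
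\end{proof}

Define the set of \emph{descents} from $x$ by
\[
D(x)=\{y\text{ typical for }x:\ \Delta(x,y)\ge s(x)\ell/2\}.
\]

\begin{Lemma}\label{lem:steep}
\begin{enumerate}
\item[(i)] If $s(x)\ge8\ell$, the selected candidate lies in $D(x)$ with probability at least $1-Ce^{-\ell^2}$.
\item[(ii)] If $x$ is also regular, then $P(x,D(x))\ge c_1$.
\item[(iii)] If $s_0\ge9\ell$ and $A'\subset\{s\ge s_0\}\setminus\Irr$, then for every $B$,
\[
c_1\pi(A')\le Q(A',B^c)+Ce^{-cs_0\ell}\,\pi\big(B\cap\{s\ge s_0-\delta_d\}\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $s=s(x)$, $a=a(x)$ and $\zeta_i=\zeta(x,Y_i)$.

(i) We have $\Phi(-2\ell)\ge2e^{-3\ell^2}$. By Chebyshev's inequality and Lemma~\ref{lem:typ}, with probability at least $1-e^{-\ell^2}$ all candidates are typical and at least $Ne^{-3\ell^2}$ of them have $\zeta_i\ge2\ell$. These have total weight at least $cNe^{-3\ell^2+\beta(2s\ell-a)}$. The candidates with $\zeta_i<\ell$ have total weight at most $CNe^{\beta(s\ell-a)}$. So one of the latter is selected with probability at most $Ce^{3\ell^2-s\ell/2}\le Ce^{-\ell^2}$. A typical candidate with $\zeta_i\ge\ell$ has $\Delta\ge s\ell-\ell^2/2-1\ge s\ell/2$.

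(ii) Let $y$ be the selected candidate. The variables $\zeta_i'=\zeta(y,Z_i)$ are independent standard normals, independent of the candidates and of the selection. By symmetry, with probability at least $1/2$,
\begin{equation}\label{eq:sym}
\sum_{i=1}^{N-1}e^{\psi_0(s\zeta_i'-a)}\le\sum_{i=1}^{N}e^{\psi_0(s\zeta_i-a)}.
\end{equation}
With probability at least $1/4$, we have in addition that $y\in D(x)$ and that all candidates and reference points are typical. Then $\Delta(x,Y_i)$ is within $1$ of $s\zeta_i-a$, and $\Delta(y,Z_i)$ is within $4$ of $s\zeta_i'-a$. Thus \eqref{eq:sym} gives $\sum_iw(y,Z_i)\le C\sum_iw(x,Y_i)$. Also $w(y,x)\le Cw(x,y)$, because $\Delta(x,y)\ge0$. By \eqref{eq:bal}, the acceptance probability \eqref{eq:acc} is at least $c$ on this event.

(iii) By (ii) and reversibility,
\[
c_1\pi(A')\le Q(A',B^c)+\int_BP(y,E_y)\,\pi(\mathrm dy),\qquad E_y=\{x\in A':y\in D(x)\}.
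\]
If $E_y$ is nonempty, then $s(y)\ge s_0-\delta_d\ge8\ell$. Every $x\in E_y$ has $\Delta(y,x)\le-s_0\ell/2$, so $E_y$ is disjoint from $D(y)$. Applying (i) at $y$, and \eqref{eq:dom}, we get
\[
P(y,E_y)\le\min\{Ce^{-\ell^2},\,Ne^{-s_0\ell/2}\}\le Ce^{-s_0\ell/800}.
\]
The last step uses the first bound if $s_0\le800\ell$, and the second otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expand}(a)]
Let $F=Q(A,B^c)+Q(A^c,B)$ and $\bar F=F+e^{-d^{1/4}}\pi(A)$. Since $\kappa\le\exp(d^{1/8})$, we have $e^{-d^{1/4}}=o(\sqrt\vartheta)$. It is therefore enough to prove the bound for $\bar F$.

We first control the part of $A$ where the gradient is large. Put $\alpha(r)=\pi(A\cap\{s\ge r\})$. Split the flow out of $B\cap\{s\ge r-\delta_d\}$ by destination, and use reversibility:
\[
\pi(B\cap\{s\ge r-\delta_d\})\le Q(A^c,B)+\alpha(r-2\delta_d)+Ne^{-d/2}\pi(A).
\]
The last term bounds the flow to $A\cap\{s<r-2\delta_d\}$, which requires a jump longer than $2\sigma\sqrt d$. Apply Lemma~\ref{lem:steep}(iii) to $A'=(A\cap\{s\ge r\})\setminus\Irr$. For $\ell$ large this gives
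\[
\alpha(r)\le C\bar F+\tfrac12\alpha(r-2\delta_d),\qquad r\ge9\ell.
\]
Iterating $\lfloor\ell/(2\delta_d)\rfloor\ge d^{7/16}$ times from $r=10\ell$, we obtain $\alpha(10\ell)\le C\bar F$.

Now let $A_1=\{x\in A\setminus\Irr:s(x)\le10\ell,\ P(x,B^c)<c_1\}$. By the preceding bound and Markov's inequality, $\pi(A\setminus A_1)\le C\bar F$. If $\pi(A_1)\le\pi(A)/2$ we are done, so assume otherwise.

For $x\in A_1$, Lemma~\ref{lem:flat} with $x'=x$ shows that $G_x(B^c)<1/2$. A second application shows that $P(x',B)\ge c_1$ for all $x'\in A_1^\sigma$. Hence $\pi(A_1^\sigma\setminus A)\le F/c_1$, and so $\pi(A_1^\sigma)-\pi(A_1)\le C\bar F$.

On the other hand, $\Phi'(\Phi^{-1}(r))\ge cr\sqrt{\log(1/r)}$ for $r\le1/2$, and $\sigma\sqrt m=\sqrt\vartheta\le1$. The isoperimetric inequality therefore gives $\pi(A_1^\sigma)-\pi(A_1)\ge c\sqrt{\vartheta K}\,\pi(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expand}(b)]
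Let $\Lan$ be the time-$h$ kernel of the diffusion $\mathrm dY_t=-\frac12\nabla U(Y_t)\dd t+\mathrm dW_t$. By the theorem of \citet{Gross}, the log-Sobolev inequality implies $\|\Lan f\|_{L^r(\pi)}\le\|f\|_{L^2(\pi)}$ for $r=1+e^\vartheta$.

Suppose that $A'\subset A$ and that $\Lan(x,B')\ge e^{-b}$ for all $x\in A'$. H\"older's inequality gives
\[
e^{-b}\pi(A')\le\int_{B'}\Lan\mathbf 1_{A'}\dd\pi\le\pi(A')^{1/2}\pi(B')^{1/(1+e^{-\vartheta})}.
\]
Since $1-e^{-\vartheta}\ge\vartheta/2$, this rearranges to
\begin{equation}\label{eq:hyper}
\log\frac{\pi(B')}{\pi(A')}\ge\frac{\vartheta K}4-2b.
\end{equation}

Take $\eta=c_1/100$. The set $A_0=\{x\in A\setminus\Irr:P(x,B^c)<c_1/2\}$ then has measure at least $0.9\,\pi(A)$. Put $s_0=\max\{10\ell,\sqrt{\vartheta K}/10\}$. Split $A_0$ into the parts where $s>s_0$, where $10\ell<s\le s_0$, and where $s\le10\ell$. Split the last part further by the value of $\gamma$. One of these at most four parts, say $A'$, has $\pi(A')\ge\pi(A)/5$.

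\smallskip\emph{Case 1: $s>s_0$ on $A'$.} Since $Q(A',B^c)\le c_1\pi(A')/2$, Lemma~\ref{lem:steep}(iii) gives
\[
\log\{\pi(B)/\pi(A')\}\ge cs_0\ell-C\ge c\ell\sqrt{\vartheta K}-C.
\]

\smallskip\emph{Case 2: $10\ell<s\le s_0$ on $A'$.} Then $s_0^2=\vartheta K/100$ and $\log N\le2s_0^2$. For $x\in A'$, Lemma~\ref{lem:steep}(ii) and \eqref{eq:dom} give $q(x,B\cap D(x))\ge c_1/(2N)$. By the formulas of Girsanov and It\^o,
\[
\Lan(x,B)=\E\left[\mathbf 1_B(x+W_h)\exp\left\{\frac{\Delta(x,x+W_h)}2+\int_0^h\Big(\frac{\tr\nabla^2U}4-\frac{|\nabla U|^2}8\Big)(x+W_t)\dd t\right\}\right].
\]
Restrict the expectation to paths with $x+W_h\in D(x)$ and $\sup_{t\le h}|W_t|\le2\sigma\sqrt d$. The second condition fails with probability at most $2e^{-d/2}$. Thus
\[
\Lan(x,B)\ge\frac{c_1}{4N}\exp\{-\ell^2/4-(s_0+1)^2/8\}\ge e^{-3s_0^2}.
\]
By \eqref{eq:hyper}, $\log\{\pi(B)/\pi(A')\}\ge0.19\,\vartheta K$.

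\smallskip\emph{Case 3: $s\le10\ell$ and $\gamma$ is constant on $A'$.} Put $\theta=\gamma-1/2$ and $\Psi=\Psi_{\theta h}$. By the definition of $\gamma$,
\[
\theta\,(s(x)^2-2a(x))\ge0\qquad\text{for }x\in A'.
\]
If $y$ is typical for some $x\in A'$, the error terms in \eqref{eq:jac} are $o(1)$, while $|s(y)^2-s(x)^2|\le1$ and $|a(y)-a(x)|\le2$. Every such $y$ therefore lies in
\[
\Omega=\{y:\pi(\Psi(y))\det D\Psi(y)\ge e^{-4}\pi(y)\}.
\]
Let $B'=\Omega\cap\Psi^{-1}(B)$. A change of variables gives $\pi(B)\ge e^{-4}\pi(B')$. By \eqref{eq:hyper}, it remains to show that $\Lan(x,B')\ge1/4$ for $x\in A'$.

Let $M_x=\Nor(x-h\nabla U(x)/2,h\I_d)$. Girsanov's theorem gives
\[
\mathrm{KL}(M_x\,|\,\Lan(x,\cdot))\le\frac18\int_0^h\E\big|W_t-t\nabla U(x)/2\big|^2\dd t\le Ch^2d=o(1).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:typ}, $M_x(\Omega^c)\le e^{s(x)^2/8-cd^{1/4}}=o(1)$.

Finally, for $y=x-h\nabla U(x)/2+\sigma\xi$ we have
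\[
\Psi(y)=x-\gamma h\nabla U(x)+\sigma\{\xi+V(\xi)\},\qquad V(\xi)=-\theta\sigma\{\nabla\bar U(y)-\nabla U(x)\}.
\]
Here $\E|V|^2\le Ch^2d$, and $DV$ is symmetric with operator norm at most $h/2$. A change of variables and Gaussian integration by parts show that the image $\Psi_\#M_x$ of $M_x$ satisfies
\[
\mathrm{KL}(\Psi_\#M_x\,|\,G_x)=\E\big[\tfrac12|V|^2+\tr DV-\log\det(\I_d+DV)\big]\le Ch^2d=o(1).
\]
Lemma~\ref{lem:flat} gives $G_x(B)\ge1/2$, because $P(x,B^c)<c_1$. Pinsker's inequality now yields
\[
\Lan(x,B')\ge M_x(\Psi^{-1}(B))-o(1)\ge G_x(B)-o(1)\ge1/4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For a set $A$ with $\pi(A)>0$ and for $u\in(0,1)$, let
\[
A_u=\{y:P(y,A)>u\},\qquad J(u)=\pi(A_u)/\pi(A).
\]
By invariance, $J$ is a probability density on $(0,1)$. By reversibility,
\begin{equation}\label{eq:evolve}
\pi(\cdot\mid A)P=\int_0^1\pi(\cdot\mid A_u)\,J(u)\dd u.
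\end{equation}
Call $A$ \emph{clean} if $A$ or $A^c$ satisfies the hypotheses of Proposition~\ref{prop:expand}. Put $K(A)=\log\{1/\pi(A)\}$ and
\[
f(K)=\exp\sqrt{K/(\kappa d)}-1.
\]

\begin{Lemma}\label{lem:drift}
If $A$ is clean, then $\int_0^1f(K(A_u))J(u)\dd u\le(1-c\vartheta)f(K(A))$.
\end{Lemma}

\begin{proof}
Write $r=\pi(A)$, $K=K(A)$ and
\[
\Gamma=\min\{\vartheta K,\ell\sqrt{\vartheta K}\}=\vartheta\min\{K,\sqrt{\kappa dK}\}.
\]
Let $\chi(z)=zf(\log(1/z))$ on $[0,1]$, with $\chi(0)=0$. The decrease to be estimated is
\[
\mathcal D=f(K)-\int_0^1f(K(A_u))J(u)\dd u=\frac1r\Big\{\chi(r)-\int_0^1\chi(rJ(u))\dd u\Big\}.
\]
We have $f'(K)=e^{\sqrt{K/(\kappa d)}}/(2\sqrt{\kappa dK})$, so $\vartheta f(K)\le2\Gamma f'(K)$. It thus suffices to prove that $\mathcal D\ge c\,\Gamma f'(K)$.

For $z=e^{-k}$, differentiation gives
\begin{equation}\label{eq:concave}
-z\chi''(z)=f'(k)\Big\{1-\frac1{2\sqrt{\kappa dk}}+\frac1{2k}\Big\}\ge\frac14f'(k)\Big(1+\frac1k\Big).
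\end{equation}
In particular $\chi$ is concave. Let $C_2$ be a large constant, fixed in the second case below.

\smallskip\emph{Case $\vartheta K\le C_2$.} With $B=A_{1/2}$, we have
\[
F:=Q(A,B^c)+Q(A^c,B)=\int\min\{P(y,A),1-P(y,A)\}\,\pi(\mathrm dy).
\]
The averages of $\pi(A_u)$ over $u<1/2$ and over $u>1/2$ are $r+F$ and $r-F$. By concavity, for every $F'\in[0,F]$,
\[
r\mathcal D\ge\chi(r)-\tfrac12\{\chi(r+F')+\chi(r-F')\}.
\]
If $r\le1/2$, Proposition~\ref{prop:expand}(a) allows $F'=c\sqrt{\vartheta K}\,r\le r/2$. By \eqref{eq:concave}, $-\chi''\ge cf'(K)/r$ on $[r-F',r+F']$. If $r>1/2$, the same proposition applied to $(A^c,B^c)$ allows $F'=c\sqrt\vartheta\,(1-r)\le(1-r)/2$. Then $K\asymp1-r$, and $-\chi''\ge cf'(K)/K$ on that interval. In both situations $\mathcal D\ge c\vartheta Kf'(K)$.

\smallskip\emph{Case $\vartheta K>C_2$.} Now $r\le1/2$ and $\Gamma\ge\sqrt{C_2}$. Choose a small constant $c_2\in(0,1)$, put $b=c_2\Gamma$, and then choose $C_2$ large. We can arrange that $2e^{-b}\le\eta/2$ and that the lower bound in Proposition~\ref{prop:expand}(b) exceeds $2b$.

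Take $u_0=e^{-2b}$ and $B=A_{u_0}$. Markov's inequality gives $\pi(B)\le e^{2b}r$, so the proposition forces $Q(A,B^c)>\eta r$. Hence
\[
\int_0^{u_0}J(u)\dd u=\frac1r\int\min\{P(y,A),u_0\}\,\pi(\mathrm dy)\ge\frac{Q(B^c,A)}r>\eta.
\]
The values $J<2e^b$ contribute at most $\eta/2$ to this integral, so $\int J\,\mathbf 1\{J\ge2e^b\}\dd u\ge\eta/2$.

Since $\int J=1$, Taylor's formula gives
\[
\mathcal D=\int_0^1\int_1^{J(u)}(J(u)-j)\,r\,|\chi''(rj)|\dd j\dd u,
\]
and every inner integral is nonnegative. As $b<\min\{K,\sqrt{\kappa dK}\}$, we have $f'(K-\log j)\ge f'(K)/e$ for $1\le j\le e^b$. By \eqref{eq:concave}, the inner integral is at least $cJ(u)\,b\,f'(K)$ when $J(u)\ge2e^b$. Thus $\mathcal D\ge c\,\Gamma f'(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first bound the initial density. The log-Sobolev inequality implies that $\pi$ has covariance at most $\kappa\I_d$, so its entropy is at most that of $\Nor(0,\kappa\I_d)$. As $U\ge0$, the same bound applies to $\log\int e^{-U}$. Using $v\le1/2$ and $|\nabla U|^2\le2U$, we get
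\[
\frac{\mu_0(x)}{\pi(x)}\le\Big(\frac{e\kappa}v\Big)^{d/2}e^{U(x)-|x-x_0|^2}\le\Big(\frac{e\kappa}v\Big)^{d/2}e^{2U_0}=:M.
\]

Define random sets as follows. Let $\mathcal S_0=\{\mu_0/\pi>u\}$, where $u$ has density $u\mapsto\pi(\mu_0/\pi>u)$ on $(0,M)$. Given $\mathcal S_t=A$, let $\mathcal S_{t+1}=A_u$, where $u$ has density $J$. By \eqref{eq:evolve},
\begin{equation}\label{eq:mixture}
\mu_0P^t=\E\,\pi(\cdot\mid\mathcal S_t),\qquad\text{so}\qquad\|\mu_0P^t-\pi\|_{\mathrm{TV}}\le\E[1-\pi(\mathcal S_t)].
\end{equation}
Let $K_t=K(\mathcal S_t)$, and let $T$ be the first time that $K_t\le\varepsilon/4$. Since $\int J^2\ge1$, the process $\pi(\mathcal S_t)$ is a submartingale. The distance in \eqref{eq:mixture} is therefore at most $\P(T>t)+\varepsilon/4$.

Put $\bar K=\log(4M/\varepsilon)$. Since $\E e^{K_0}\le M$, we have $\P(K_0>\bar K)\le\varepsilon/4$.

Next let $t\le\exp(d^{1/5})$. By Lemma~\ref{lem:irr}, every set with measure in $(1/2,e^{-\varepsilon/4})$ is clean. By the same lemma, \eqref{eq:mixture} and Markov's inequality,
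\[
\P\big(\pi(\Irr\mid\mathcal S_j)>e^{-d^{1/4}}\text{ for some }j<t\big)\le t\,e^{d^{1/4}-c\sqrt d}\le\varepsilon/4.
\]
Outside this event, all sets before time $t\wedge T$ are clean. Apply Lemma~\ref{lem:drift} to the process killed at the first set that is not clean. This gives
\[
\P(T>t)\le\frac\varepsilon2+e^{-c\vartheta t}\frac{f(\bar K)}{f(\varepsilon/4)}\le\frac\varepsilon2+\sqrt{4\bar K/\varepsilon}\,\exp\Big\{-c\vartheta t+\sqrt{\bar K/(\kappa d)}\Big\}.
\]
Finally, $\bar K\le2U_0+Cd\log(\kappa d)$. The last term is thus at most $\varepsilon/4$ for
\[
t=\Big\lceil\frac C\vartheta\Big\{\log\frac{d+U_0}\varepsilon+\sqrt{\frac{U_0}{\kappa d}}\Big\}\Big\rceil.
\]
This time is at most $\exp(d^{1/5})$, and $1/\vartheta=200\,\kappa d/\log N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
We use a second-moment argument in the style of \citet{Wilson}. Let $n=\lfloor d/2\rfloor$, write $x=(x',x'')\in\R^{d-n}\times\R^n$, and take
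\[
U(x)=|x'|^2/2+|x''|^2/(2\kappa).
\]

\emph{Jump sizes.} For $X\sim\pi$, a Gaussian integral gives $\E[e^{\Delta(X,X+\sigma\xi)/2}\mid\xi]\le e^{-h|\xi'|^2/8}$. We can bound a jump by the longest of the $N$ proposed jumps, or use \eqref{eq:dom} with $1\wedge e^\Delta\le e^{\Delta/2}$. For the stationary chain this gives
\begin{equation}\label{eq:jump}
\E|X_1''-X_0''|^4\le C\ell^4\min\{1,N(1+h/4)^{-d/4}\}\le C\log^2N.
\end{equation}
The last step is clear if $\ell^2\le64\log N$. Otherwise $(1+h/4)^{d/8}$ is at least $N$, and also at least $(\ell^2/64)^2$.

\emph{The start.} Choose a random centre $X_*=(X_*',|G|e_1)$, with independent $X_*'\sim\Nor(0,\frac12\I_{d-n})$ and $G\sim\Nor(0,(\kappa-\frac12)\I_n)$. Let $X_0\sim\Nor(X_*,\frac12\I_d)$. Then $(X_0',|X_0''|)$ has the same law as under $\pi$. The kernel commutes with orthogonal transformations of $x''$. So every function of the trajectory that is invariant under them has its stationary law.

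Put $\Theta_j=X_j''/|X_j''|$, $\Theta_{-1}=e_1$ and $r_j=\langle\Theta_{j-1},\Theta_j\rangle$. With probability $1-o(1)$, we have $U(X_*)\le d$ and $r_0\ge1/2$. For $j\ge1$,
\[
1-r_j\le2|X_j''-X_{j-1}''|^2/|X_{j-1}''|^2,\qquad \P(|X_{j-1}''|^2<\kappa n/2)\le e^{-cd}.
\]
So \eqref{eq:jump} gives $\E(1-r_j)^2\le C\{\log N/(\kappa d)\}^2$.

Let $t=\lfloor c\kappa d\log d/\log N\rfloor$ with $c$ small. By Markov's inequality, with probability at least $0.9$ we have $r_j\ge1/2$ for all $0\le j\le t$, and $\sum_{j=1}^t(1-r_j)\le\frac18\log d$. Then $\prod_{j=0}^tr_j\ge d^{-1/4}/2$.

\emph{The distinguishing event.} The process $(X_j',|X_j''|,r_j)_{j\ge0}$ evolves autonomously. Condition on its whole path. By symmetry, given also $\Theta_0,\dots,\Theta_{j-1}$,
\[
\Theta_j=r_j\Theta_{j-1}+\sqrt{1-r_j^2}\;V_j,
\]
where $V_j$ is a uniform unit vector orthogonal to $\Theta_{j-1}$. By induction, $\langle e_1,\Theta_t\rangle$ has conditional mean $\prod_{j=0}^tr_j$ and conditional variance at most $1/(n-1)$.

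The event $\{\langle e_1,\Theta_t\rangle\ge d^{-1/4}/4\}$ therefore has probability at least $0.9-o(1)$. Under $\pi$ it has probability $o(1)$. Some value $x_0$ of $X_*$ with $U(x_0)\le d$ gives it probability at least $0.8$, which proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}

\begin{proof}
We have $\varphi(u)\propto\exp\{-\tau u-u^2/(2s^2)\}$. The identity for $\nu(-u)$ follows by exchanging $S$ and $S'$ in \eqref{eq:nu}.

Let $F(z)=\E[e^z/(e^z+S)]$ and $\omega(u)=N\varphi(u)F(\psi(u))$. Then $\nu\le\omega$, and $\omega$ is a probability density by exchangeability. The function $F$ is nondecreasing, and $F(z+b)\le e^bF(z)$ for $b\ge0$. For $u\ge0$ and $|\theta|\le1$,
\[
\varphi(u)\le e^{-\tau(1-\theta)u}\varphi(\theta u).
\]
A slow weight falls into at least one of the following cases. In each, let $u\ge0$.
\begin{itemize}
\item If $\beta_+<1/2$, take $\theta=1/2$. Since $\psi(u)\le\psi(u/2)+\beta_+u/2+C$,
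\[
\nu(u)\le Ce^{-(\tau-\beta_+)u/2}\,\omega(u/2).
\]
\item If $\beta_-+\beta_+<1$, take $\theta=-1$. Since $\psi(u)\le\psi(-u)+(\beta_-+\beta_+)u+C$,
\[
\nu(u)\le Ce^{-(2\tau-\beta_--\beta_+)u}\,\omega(-u).
\]
\item If $\beta_-+\beta_+>1$, take $\theta\in(0,1)$ with $\theta\beta_+\ge1-\beta_-$. Then $u+\psi(-u)\le\psi(\theta u)+C$. The minimum in \eqref{eq:nu} is at most $1\wedge(Ce^{\psi(\theta u)}/S')$, whose expectation is at most $CF(\psi(\theta u))$. Hence
\[
\nu(u)\le Ce^{-\tau(1-\theta)u}\,\omega(\theta u).
\]
\end{itemize}
For $\delta$ small enough and $\tau\ge1/2-\delta$, each case gives $\nu(u)\le Ce^{-cu}\omega(\theta u)$ with a fixed $\theta\ne0$. Multiply by $u^2$ and integrate.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:adaptive}, \ref{thm:every} and~\ref{thm:main}}

Here $g$ is slow, $\delta$ is given by Proposition~\ref{prop:scalar}, $U\in\mathcal F_{d,\kappa}$ and $N\le\exp(d^{1/8})$. We take $\Lambda=10^4\kappa^2$ in Section~\ref{sec:prelim}, and constants may depend on $\kappa$. Write $\Delta=U(X_0)-U(X_1)$, and let $\E_x$ denote expectation given $X_0=x$.

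\begin{Lemma}\label{lem:inc}
\begin{enumerate}
\item[(i)] If $\ell^2>\Lambda d^{1/8}$ and $|\nabla U(x)|^2\le100d$, then $P(x,\{x\}^c)\le e^{-2d^{1/8}}$.
\item[(ii)] If $\ell^2\le\Lambda d^{1/8}$, $x$ is regular and $a(x)\ge(1/2-\delta)s(x)^2>0$, then $\E_x[\Delta_+]\le C$.
\item[(iii)] Let $U(x)=|x|^2/2$ and $V(x)=U(x)-d/2$. For every $\sigma>0$ and every $x$ with $0\le V(x)\le\delta d$,
\[
\E_x[\Delta^2]\le C,\qquad\E_x[\Delta]\le C\{V(x)/d+d^{-1/4}\}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\theta=\min\{1/(400\kappa),\kappa/h\}$. Strong convexity gives
\[
\E e^{\theta\Delta(x,x+\sigma\xi)}\le(1+\theta h/\kappa)^{-d/2}e^{\theta^2h|\nabla U(x)|^2/2}\le e^{-\theta\ell^2/(8\kappa)}\le e^{-3d^{1/8}}.
\]
Conclude by \eqref{eq:dom}, since $1\wedge e^u\le e^{\theta u}$.

(ii) For any function $k$ with $k(0)=0$, \eqref{eq:kernel} gives $\E_xk(\Delta)=N\E[k(\Delta(x,Y_1))\,\alpha]$. Here $\alpha$ is the minimum in \eqref{eq:kernel} with $y=Y_1$, built from $Y_2,\dots,Y_N$ and from reference points $Z_i\sim q(Y_1,\cdot)$. The variables $\zeta_i=\zeta(x,Y_i)$ and $\zeta_i'=\zeta(Y_1,Z_i)$ are independent standard normals.

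Write $s=s(x)$ and $a=a(x)$. When all these points are typical,
\begin{align*}
\Delta(x,Y_i)&=s\zeta_i-a+O(d^{-1/4}),\\
\Delta(Y_1,Z_i)&=s\zeta_i'-a+\{a-a(Y_1)\}+O(d^{-1/4}),
\end{align*}
and $|a-a(Y_1)|\le2$. As $\psi$ is Lipschitz, $\alpha$ is then within a constant factor of the minimum in \eqref{eq:nu} at $u=s\zeta_1-a$.

Since $s^2\le4a\le2\ell^2$, the moments of $\Delta(x,Y_1)$ and of $s\zeta_1-a$ are at most polynomial in $d$. For $k$ of at most quadratic growth, Cauchy--Schwarz and Lemma~\ref{lem:typ} show that the event that some point is not typical contributes at most $e^{-cd^{1/4}}$, both to $\E_xk(\Delta)$ and to $\int k\nu$. Thus $\E_x[\Delta_+]\le C(1+\int_0^\infty u\,\nu(u)\dd u)$, which is bounded by Proposition~\ref{prop:scalar}.

(iii) Suppose first that $\ell^2>\Lambda d^{1/8}$. We always have $\Delta\le U(x)\le d$, and \eqref{eq:dom} gives $\E_x[\Delta^2;\Delta<-d]\le Nd^2e^{-d}$. Together with (i), this yields $\E_x[\Delta^2]\le1/d$, which implies both claims.

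Now let $\ell^2\le\Lambda d^{1/8}$. The function $a=\ell^2/2$ is constant, so every point is regular, and the comparison in (ii) holds with a factor $1+O(d^{-1/4})$. Moreover $\tau=d/(2|x|^2)$ satisfies $0\le1-2\tau\le2V(x)/d\le2\delta$. Proposition~\ref{prop:scalar} gives $\int_\R u^2\nu(u)\dd u\le C$ and
\[
\int_\R u\,\nu(u)\dd u=\int_0^\infty u\big(1-e^{-(1-2\tau)u}\big)\nu(u)\dd u\le C(1-2\tau).
\]
Hence $\E_x[\Delta^2]\le C$, and $\E_x[\Delta]=\int u\,\nu(u)\dd u+O(d^{-1/4})$ obeys the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Define
\[
f(z)=\int_z^\infty\Big(\frac1{u\vee d^{3/4}}-\frac2{\delta d}\Big)_+\dd u.
\]
This function is nonincreasing and vanishes for $z\ge\delta d/2$. Its derivative is $d^{-3/2}$-Lipschitz. Also $f(d^{3/4})\ge c\log d$, and $f\le d$ on the range of $V$.

If $d^{3/4}\le V(x)\le\delta d$, then by Lemma~\ref{lem:inc}(iii),
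\[
\E_xf(V(X_1))-f(V(x))\le|f'(V(x))|\,\E_x[\Delta]+\tfrac12d^{-3/2}\E_x[\Delta^2]\le C/d.
\]
If $V(x)>\delta d$, a candidate $x+\sigma\xi$ can have $V<\delta d/2$ only if
\[
\frac{\langle\xi,x\rangle^2}{|\xi|^2|x|^2}\ge1-\frac{1+\delta}{1+2\delta}\ge\frac\delta2.
\]
This has probability at most $2e^{-\delta d/4}$, whatever $\sigma$ is. A union bound over the candidates gives the drift bound $C/d$ here too.

The bounds are uniform in $\sigma$ and $N$, so they hold conditionally on the past. Let $T$ be the first time that $V(X_t)\le d^{3/4}$. Since $f(V(X_0))=0$,
\[
f(d^{3/4})\,\P(T\le t)\le\E f(V(X_{t\wedge T}))\le Ct/d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Put $v=\delta^2/(8\kappa^2)$. Draw $X_*\sim\pi$ and let $X_0=X_*+\sqrt v\,\xi$. Integration by parts and convexity give $\E_\pi|\nabla U|^2\le d$ and $\E_\pi U\le d$. The Poincar\'e inequality gives $\mathrm{Var}_\pi U\le\kappa d$. By Taylor's formula, with probability $1-o(1)$,
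\begin{equation}\label{eq:start}
U(X_*)\le2d,\qquad U(X_0)\ge\E_\pi U+\frac{vd}{3\kappa},\qquad U(X_0)-U(X_*)\le vd.
\end{equation}
We claim that, for $t=\lfloor cd\rfloor$ with $c$ small,
\begin{equation}\label{eq:claim}
\P\big(U(X_t)\ge\E_\pi U+vd/(6\kappa)\big)\ge0.9.
\end{equation}
Under $\pi$ this event has probability $o(1)$. Conditioning on a suitable value $x_0$ of $X_*$ then proves the theorem.

Suppose that $\ell^2>\Lambda d^{1/8}$. As $\E|\nabla U(X_0)|^2\le3d$, Lemma~\ref{lem:inc}(i) shows that the chain does not move before time $d$, with probability at least $0.97-o(1)$. So \eqref{eq:claim} holds.

Suppose now that $\ell^2\le\Lambda d^{1/8}$, and let $\mathcal B=\{a<(1/2-\delta)s^2\}$. Since $a\ge hd/(2\kappa)$, we have $|\nabla U|^2\ge d/\kappa$ on $\mathcal B$. With $\lambda=\delta/(4\kappa)$, the right side of \eqref{eq:jac} is therefore at least
\[
\{2\lambda\delta-\lambda^2(1+\kappa)-o(1)\}\,|\nabla U|^2\ge\lambda\delta d/\kappa=2vd\qquad\text{on }\mathcal B.
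\]
Thus $1\ge\pi(\Psi_\lambda(\mathcal B))\ge e^{2vd}\pi(\mathcal B)$.

On the event \eqref{eq:start} we have $\pi(X_*)\le e^{vd}\pi(X_0)$. By the symmetry of the Gaussian kernel, the law of $X_0$ restricted to that event is at most $e^{vd}\pi$. By invariance the same holds for every $X_j$. Together with Lemma~\ref{lem:irr}, this shows that the chain avoids $\mathcal B\cup\Irr$ up to time $d$ with probability $1-o(1)$. It also avoids the minimiser of $U$ almost surely.

By Lemma~\ref{lem:inc}(ii), the decreases of $U$ in the first $t$ iterations that start outside $\mathcal B\cup\Irr$ have expected sum at most $Ct$. Markov's inequality and \eqref{eq:start} give \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 combines Theorem~\ref{thm:upper}, with $v=1/2$, $\varepsilon=1/4$ and $U_0\le d$, and Theorem~\ref{thm:opt}.

For Part 2, take $U(x)=|x|^2/2$, which belongs to every $\mathcal F_{d,\kappa}$, and take $|x_0|^2=2d$. Then $|X_0|^2\ge2d$ with probability $1-o(1)$, while $\pi(|x|^2\le d+d^{3/4})=1-o(1)$. Apply Theorem~\ref{thm:adaptive} with $t=\lfloor cd\log d\rfloor$ and $c$ small.
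\end{proof}

\end{document}
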